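# Zero-Sum Polymatrix Games with Hidden Players: A Representation of Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every monotone game with compact convex strategy sets in Euclidean space and continuous gradients is the visible part of a zero-sum polymatrix game with two additional players. One such game works for all linear perturbations of the payoffs. On polytopes, the limits of finite games of this kind are exactly the maximal monotone relations. They are also exactly the closed components that can be inserted into every finite zero-sum polymatrix game without losing existence or convexity of equilibria. If one hidden player has a quadratic cost, finite games represent exactly every strictly monotone piecewise linear game on polytopes, though not every monotone one. The same construction shows that neural networks of fixed width, with all spectral norms at most one, approximate every 1-Lipschitz map on a compact Euclidean set. This answers a question of Anil, Lucas, and Grosse.

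## 1. Introduction

Cai, Candogan, Daskalakis, and Papadimitriou [6], following Bregman and Fokin [4], carried the minmax theorem from two players to networks. If each payoff is a sum of two-person payoffs, and all payoffs together add up to zero, then the Nash equilibria are the solutions of a linear program. They end by asking whether minmax extends to still larger classes of games.

There is a natural candidate. The monotone games that go back to Rosen [19] also have convex sets of equilibria, and they look far more general. Their payoffs may be nonlinear, may couple many players at once, and need not be conserved.

In this note we prove that this extra generality disappears once some players are allowed to be *hidden*. Informally, an observer offers the visible players linear bonuses and records what they do in equilibrium. We call this record the *response* of the game. With two hidden players, zero-sum polymatrix games produce the response of every monotone game (Theorem 2; the hidden strategy sets may be infinite). Moreover, any closed component that preserves existence and convexity of equilibria inside all finite zero-sum polymatrix games is itself a limit of such games (Theorem 1). This answers the question of [6] for generalizations that can be combined freely with the original class.

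Finding out what *finite* games produce *exactly* takes more work, and leads to isometric maps of polyhedra (Theorems 3 and 4).

**EXAMPLE 1.** Three firms choose quality levels in $[0,1]$. Firms 1 and 2 have payoffs $-x_1^2/2$ and $-x_2^2/2$. Firm 3 learns from the better of the two, and has payoff $x_3\max(x_1,x_2)-x_3^2/2$. In addition, firm $i$ receives a subsidy $c_ix_i$. This game is neither zero-sum nor polymatrix, and influence in it runs only one way. Nevertheless, for all subsidies, the firms behave exactly as in a finite zero-sum polymatrix game with two more players, one of whom bears a quadratic cost. In that game no two firms are adjacent. One additional player would not be enough; see §2.

The construction has a consequence outside game theory. Anil et al. [1] showed that neural networks with sorting activations and $\infty$-norm-type constraints approximate all scalar 1-Lipschitz functions, and asked whether this holds under spectral norm constraints. Murari et al. [17] later treated scalar functions for certain residual architectures. We give a positive answer for vector-valued maps and fixed width, together with an exact version for piecewise linear maps (Theorem 5).

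*Earlier work.* Krauss [14], Fitzpatrick [10], and Ghoussoub [11] represented monotone operators by saddle functions and convex functions. The best-response payoff of our first hidden player is, up to a factor, Fitzpatrick's function. Monotone extension of data is classical (Minty [16], Debrunner and Flor [9]). Brehm [5] gave piecewise isometric extensions, which correspond under Minty's change of variables to the polyhedral relations in Theorem 3(i). Hempel et al. [12] obtain all continuous piecewise linear maps from parametric programs, but their representation does not reflect monotonicity. Theorems 1 and 3(ii) are nonlinear counterparts of two facts about linear passive systems, due to Colgate and Hogan [7] and Darlington [8].

## 2. The main result

Norms are Euclidean. When two points are being compared, $\Delta$ denotes their difference, so $\Delta x=x-x'$. A vector $\nu$ is *normal* to a convex set $Z$ at $z$ if $\langle\nu,z'-z\rangle\le0$ for all $z'\in Z$. Piecewise linear maps are continuous, with finitely many affine pieces.

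**DEFINITION 1.** A *zero-sum polymatrix game* $\mathcal G$ consists of the following:

- finitely many players, of whom $1,\dots,n$ are *visible* and the others *hidden*;
- for each player $j$, a nonempty compact convex set $Z_j$ in a Euclidean space;
- payoffs $p_j(z)=\sum_{l\ne j}p^{jl}(z_j,z_l)$, with each $p^{jl}$ affine in each argument, such that $\sum_jp_j=0$ on $Z=\prod_jZ_j$.

The game is *finite* if all $Z_j$ are polytopes. In a game *with costs*, each player $j$ also pays $\frac12|L_jz_j|^2$ for some matrix $L_j$. Games have no costs unless we say so.

Finite games are the mixed extensions of the games in [6], with vertices as pure strategies. The general definition also covers the zero-sum semidefinite network games of Ickstadt et al. [13].

Let $X\subseteq\mathbb R^d$ be the product of the visible strategy sets, and write $x$ for the visible part of a profile $z$. A *bonus* $c\in\mathbb R^d$ adds $\langle c_i,x_i\rangle$ to the payoff of each visible player $i$. Charging it to a player with a single strategy keeps the game zero-sum. The *response* of $\mathcal G$ is
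$$R(\mathcal G)=\{(c,x): x\text{ is the visible part of a Nash equilibrium under bonus }c\}.$$

Let $G(z)=(\nabla_{z_j}p_j(z))_j$, with visible and hidden parts $G_X$ and $G_H$. This map is affine, and
$$\langle G(z)-G(z'),z-z'\rangle=0\qquad(z,z'\in Z),\tag{1}$$
because the left side is the coefficient of $t^2$ in $\sum_jp_j(z'+t(z-z'))$.

For a relation $R\subseteq\mathbb R^d\times X$, write $R(c)=\{x:(c,x)\in R\}$. We call $R$:

- *monotone* if $\langle\Delta c,\Delta x\rangle\ge0$ for any two of its points;
- *maximal monotone* if, in addition, no point can be added without destroying monotonicity;
- *onto* if every $x\in X$ lies in some $R(c)$.

A sequence $R_N$ *converges* to $R$ if every point of $R$ is a limit of points $\rho_N\in R_N$, and every cluster point of any sequence $\rho_N\in R_N$ lies in $R$.

Any relation, whatever game or process produces it, can take the place of the visible players of a game.

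**DEFINITION 2.** A profile $z$ is an *equilibrium of $R$ inside $\mathcal G$* if $x\in R(G_X(z))$ and all hidden players best respond. The relation $R$ is *safe* if these profiles form a nonempty convex set for every finite $\mathcal G$ with visible profile set $X$.

We can now state the main result.

**THEOREM 1.** *Let $X$ be a product of polytopes, and let $R\subseteq\mathbb R^d\times X$ be closed. The following are equivalent:*

(a) *$R$ is safe.*

(b) *$R$ is maximal monotone.*

(c) *$R$ is a limit of responses of finite zero-sum polymatrix games.*

*Two hidden players suffice in* (c).

We use Minty's criterion: a monotone relation is maximal provided that
$$\text{for every }(c,x)\in\mathbb R^d\times X\text{ there is }x'\in R(c+x-x').\tag{2}$$
Indeed, if $(c,x)$ can be added to $R$, comparing it with $(c+x-x',x')$ gives $-|x-x'|^2\ge0$, so $(c,x)\in R$.

**LEMMA 1.** *Let $\mathcal G$ be a game, possibly with costs, and let $L=\operatorname{diag}(L_j)$. Equilibria $z,z'$ under bonuses $c,c'$ satisfy*
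$$\langle\Delta c,\Delta x\rangle\ge|L\Delta z|^2.\tag{3}$$
*The response is maximal monotone, is onto, and satisfies* (2). *If $\mathcal G$ is finite, the equilibrium pairs $(c,z)$ form a finite union of polyhedra, on each of which* (3) *is an equality.*

PROOF. A profile $z$ is an equilibrium exactly when $\nu=G(z)+(c,0)-L^TLz$ is normal to $Z$ at $z$. Hence $\langle\Delta\nu,\Delta z\rangle\ge0$, which is (3) by (1).

If $Z$ is a polytope, consider for each face the pairs $(c,z)$ such that $z$ lies in the face and $\nu$ is normal at all of its points. These sets are polyhedra, and their union is the set of equilibrium pairs. On each of them $\langle\Delta\nu,\Delta z\rangle=0$.

For the remaining claims, recall that continuous concave games have equilibria [19]. Given $x$, freeze the visible players at $x$, take an equilibrium of the hidden ones, and put $c=-G_X(z)$. Thus the response is onto. Given $(c,x)$, offer bonus $c$ and charge visible player $i$ an extra $\frac12|x_i'-x_i|^2$ for playing $x_i'$. An equilibrium of this game gives (2). Q.E.D.

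**The witness game.** Let $D$ be a nonempty compact set of triples $k=(c_k,x_k,u_k)$, with $c_k\in\mathbb R^d$, $x_k\in X$, and $u_k$ in some Euclidean space. Suppose that
$$M_{kl}:=\langle c_k-c_l,x_k-x_l\rangle-|u_k-u_l|^2\ge0\qquad(k,l\in D).\tag{4}$$
Until §3 all $u_k$ are zero, and we omit them. Put $r_k=\langle c_k,x_k\rangle-|u_k|^2$.

The game $\mathcal G_D$ has two hidden players. The *witness* chooses $(\bar c,\bar x,\bar u,\bar r)$ in the convex hull of the points $(c_k,x_k,u_k,r_k)$. The *dealer* chooses $y$ in the convex hull of the $c_k$. The payoffs are
$$
\begin{aligned}
p_i&=-\tfrac12\langle x_i,\bar c_i+y_i\rangle\qquad(i\text{ visible}),\\
p_{\rm witness}&=\tfrac12\big(\langle x,\bar c\rangle+\langle\bar x,y\rangle-\bar r\big),\\
p_{\rm dealer}&=\tfrac12\big(\langle x-\bar x,y\rangle+\bar r\big).
\end{aligned}
$$
They are sums of two-person terms and add up to zero. The witness has cost $\frac12|\bar u|^2$, which vanishes when all $u_k=0$.

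For a finitely supported distribution $\lambda$ on $D$, let $z(\lambda)$ be the profile in which the witness plays the $\lambda$-average, $x=\bar x$, and $y=\bar c$.

**LEMMA 2.** *Suppose that $M_{kl}=0$ for all $k,l$ in the support of $\lambda$, and let $\nu$ be normal to $X$ at $\bar x$. Then $z(\lambda)$ is an equilibrium of $\mathcal G_D$ under bonus $\bar c+\nu$. In particular, every $(c_k,x_k)$ lies in $R(\mathcal G_D)$.*

PROOF. At $z(\lambda)$ the dealer is indifferent. Also $G_X=-\bar c$, so the visible players face the gradient $\nu$ and best respond.

The witness maximizes a concave function. For any $\lambda$, its gradient at $z(\lambda)$, paired with her strategy $l\in D$, is
$$\tfrac12\big(\langle\bar x,c_l\rangle+\langle x_l,\bar c\rangle-r_l\big)-\langle\bar u,u_l\rangle=\tfrac12\Big(\bar r-\sum_k\lambda_kM_{kl}\Big).\tag{5}$$
This is at most $\bar r/2$, and the hypothesis gives equality on the support of $\lambda$. So she best responds too. Q.E.D.

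PROOF OF THEOREM 1. *(b) implies (c).* Let $D_N$ consist of the first $N$ points of a dense sequence in $R$, and let $R_N=R(\mathcal G_{D_N})$. By Lemma 2, $R_N\supseteq D_N$, so every point of $R$ is a limit of points of the $R_N$. By Lemma 1, any cluster point of the $R_N$ satisfies the monotonicity inequality against the dense sequence, hence against all of $R$. By maximality it lies in $R$.

*(c) implies (b).* Monotonicity and (2) pass to the limit, since $X$ is compact. For the same reason, every $R(c)$ is nonempty.

*(b) implies (a).* The two implications just proved show that each $R(c)$ is nonempty. By maximality it is cut out of $X$ by linear inequalities, so it is convex. Kakutani's theorem now gives an equilibrium of $R$ inside any $\mathcal G$.

A profile $z=(x,h)$ is such an equilibrium if and only if
$$\langle G_X(z)-c',x-x'\rangle+\langle G_H(z),h-h'\rangle\ge0\tag{6}$$
for all $(c',x')\in R$ and all hidden profiles $h'$. Necessity is clear. For sufficiency, take $h'=h$ and use maximality to obtain $x\in R(G_X(z))$; then take $(c',x')=(G_X(z),x)$. The only nonlinear term in (6) is $\langle G(z),z\rangle$, which is affine on $Z$ by (1). So the equilibria form a convex set.

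*(a) implies (b).* Suppose that $(c_0,x_0),(c_1,x_1)\in R$ have $\langle\Delta c,\Delta x\rangle<0$. Then $D=\{(-c_0,x_0),(-c_1,x_1)\}$ satisfies (4), with $M_{01}>0$. At the profiles $z(1,0)$ and $z(0,1)$ of $\mathcal G_D$, the hidden players best respond, and $G_X$ equals $c_0$ and $c_1$, respectively. Both are therefore equilibria of $R$ inside $\mathcal G_D$. The profile $z(\frac34,\frac14)$ lies between them, but there (5) shows that the witness strictly prefers strategy 0. This contradicts safety, so $R$ is monotone.

Games with constant $G_X$ show that each $R(c)$ is nonempty and convex. Since $R$ is closed, Kakutani's theorem gives (2). Q.E.D.

**Monotone games.** Consider a game on $X$ whose payoffs $\pi_i$ are concave and differentiable in the player's own strategy. We call it *monotone* if $F=-(\nabla_{x_i}\pi_i)_i$ is continuous and $\langle\Delta F,\Delta x\rangle\ge0$. It is *strictly monotone* if the inequality is strict for $\Delta x\neq0$. Its equilibria under all bonuses form the relation
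$$R_F=\{(c,x):c-F(x)\text{ is normal to }X\text{ at }x\}.$$

**THEOREM 2.** *For every monotone game on a compact convex product set $X\subseteq\mathbb R^d$, there is a zero-sum polymatrix game with response exactly $R_F$. It has two hidden players, with strategy sets of dimension at most $2d+1$ and $d$.*

*If $X$ is a product of polytopes and $\varepsilon>0$, there is also a finite game with two hidden players such that, under every bonus, the visible part of each of its equilibria is an $\varepsilon$-equilibrium of the monotone game.*

PROOF. Take $D=\{(F(x),x):x\in X\}$. Lemma 2 gives $R_F\subseteq R(\mathcal G_D)$. Conversely, a point $(c,x)$ of $R(\mathcal G_D)$ satisfies
$$\langle c-F(x'),x-x'\rangle\ge0\qquad(x'\in X)\tag{7}$$
by Lemma 1. Put $x'=x+t(x''-x)$ with $x''\in X$, divide by $t$, and let $t\downarrow0$. This gives $(c,x)\in R_F$.

For the second claim, restrict $D$ to a finite $\delta$-net of $X$. Let $z$ be an equilibrium under any bonus $c$, and put $c^*=-G_X(z)$. Then $c^*$ lies in the convex hull of $F(X)$, the pair $(c^*,x)$ lies in the response, and $c-c^*$ is normal at $x$. By concavity, the gain from any deviation in the monotone game is at most
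$$\max_{x'\in X}\langle c-F(x),x'-x\rangle\le\max_{x'\in X}\langle c^*-F(x),x'-x\rangle.$$
As $\delta\to0$, the pairs $(c^*,x)$ stay in a compact set. Their cluster points satisfy (7), and so lie in $R_F$. Hence the right side tends to zero uniformly. Q.E.D.

*Remark.* One hidden player does not suffice for exact representation, even with costs. Choose coordinates in which her strategy set is full-dimensional, and let $X=[0,1]^3$. By (1), $G(x,h)=(Ax-B^Th+a,\;Bx+b)$ with $A$ skew-symmetric. If $h$ is a best response, then $B^Th$ is a subgradient at $x$ of the convex function $\max_{h'}\{\langle h',Bx+b\rangle-\text{cost}(h')\}$. So any continuous $F$ represented in this way is, in the interior, an affine map plus a gradient, as in the decompositions of Borwein and Wiersma [3]. In Example 1, however, $F(x)=(x_1,x_2,x_3-\max(x_1,x_2))$, and $\partial_1F_3-\partial_3F_1$ is not constant.

## 3. Properties of finite games

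By Lemmas 1 and 2, finitely many observations $(c_k,x_k)$ are consistent with a finite game if and only if $\langle\Delta c,\Delta x\rangle\ge0$ for each pair. We now ask which complete responses occur. Throughout this section $X$ is a product of polytopes.

**THEOREM 3.** (i) *A relation $R$ is the response of a finite zero-sum polymatrix game if and only if it is maximal monotone, onto, and a finite union of polyhedra on each of which $\langle\Delta c,\Delta x\rangle=0$.*

(ii) *Suppose that $R$ is maximal monotone, onto, and a finite union of polyhedra, and that $\langle\Delta c,\Delta x\rangle>0$ whenever $\Delta x\ne0$. Then $R$ is the response of a finite zero-sum polymatrix game in which one hidden player has a quadratic cost.*

*Two hidden players suffice in both parts.*

Part (ii) applies to $R_F$ whenever $F$ is strictly monotone and piecewise linear. This includes Example 1, where $\langle\Delta F,\Delta x\rangle\ge\frac12|\Delta x|^2$.

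The idea is to read $\langle\Delta c,\Delta x\rangle$ as a squared length, which turns $X$ into a space glued from Euclidean simplices. We then use the following result, proved by Zalgaller [20] in low dimensions and extended by Krat. A published proof for all dimensions is in Minemyer [15].

**Zalgaller's theorem.** *Let a polytope be triangulated. Let each simplex $\sigma$ carry a positive definite quadratic form $g_\sigma$ on its directions, and let these forms agree on common faces. Then there are a finite subdivision and a continuous map $u$ into a Euclidean space such that, on each simplex of the subdivision contained in $\sigma$, the map $u$ is affine and $|\Delta u|^2=g_\sigma(\Delta x)$.*

**LEMMA 3.** *Under the hypotheses of Theorem* 3(ii), *there is a map $u$ on $X$ such that $\langle\Delta c,\Delta x\rangle\ge|\Delta u|^2$ on $R$. Moreover, $R$ is a finite union of polyhedra on each of which equality holds.*

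PROOF. Write $R=\bigcup_j\Pi_j$ as a union of polyhedra, and let $Y_j$ be the projection of $\Pi_j$ to $X$. The $Y_j$ are polytopes that cover $X$.

The quadratic form $\langle\Delta c,\Delta x\rangle$ is nonnegative on the direction space of $\Pi_j$. It vanishes on directions with $\Delta x=0$, which therefore lie in its kernel. So it equals $g_j(\Delta x)$ for a form $g_j$ on the directions of $Y_j$. By hypothesis, $g_j$ is positive definite.

These forms agree where they overlap. Let $x\neq x'$ lie in $Y_j\cap Y_l$, and lift the segment $x_t=x'+t\Delta x$ affinely to $\Pi_j$ and to $\Pi_l$. Let $h_j(t)$ and $h_l(t)$ be the inner products of the two lifted bonuses with $\Delta x$. Monotonicity gives $(h_j(t)-h_l(s))(t-s)\ge0$. Letting $s\to t$ from both sides shows that $h_j=h_l$. Their slopes are $g_j(\Delta x)$ and $g_l(\Delta x)$, which are thus equal.

Triangulate $X$ so that each $Y_j$ is a subcomplex, and take $u$ from Zalgaller's theorem. The sets $\Pi_j\cap(\mathbb R^d\times\sigma)$, for simplices $\sigma\subseteq Y_j$ of the subdivision, are polyhedra with union $R$. Equality holds on each of them.

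Now take any two points of $R$ with $x\ne x'$. Cut the segment $x_t$ into pieces of parameter lengths $t_1,\dots,t_s$, each within one simplex, and lift each piece to one of these polyhedra. Along piece $a$, the inner product of the bonus with $\Delta x$ rises by $|\Delta_au|^2/t_a$, where $\Delta_au$ is the change of $u$ along the piece. By monotonicity, this inner product cannot jump downward at a breakpoint or at either end. Since $\sum_at_a=1$, the Cauchy–Schwarz inequality gives
$$\langle\Delta c,\Delta x\rangle\ge\sum_a\frac{|\Delta_au|^2}{t_a}\ge\Big(\sum_a|\Delta_au|\Big)^2\ge|\Delta u|^2.\qquad\text{Q.E.D.}$$

PROOF OF THEOREM 3. Necessity in (i) is Lemma 1. For sufficiency, take $u=0$ in (i), and take $u$ from Lemma 3 in (ii). In either case $R$ is a finite union of polyhedra $\Pi$ on which $\langle\Delta c,\Delta x\rangle=|\Delta u|^2$.

Write each $\Pi$ as the convex hull of a finite set $V_\Pi$ plus its recession cone. As $X$ is bounded, the recession directions have the form $(\nu,0)$. Let $D$ consist of all triples $(c,x,u(x))$ with $(c,x)$ in some $V_\Pi$. It satisfies (4), and $M_{kl}=0$ within each $V_\Pi$.

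Any point of $\Pi$ is $(\bar c+\nu,\bar x)$, with $(\bar c,\bar x)$ an average of points of $V_\Pi$. The points $(\bar c+t\nu,\bar x)$ lie in $R$ for all $t\ge0$. Compare them with a point of $R$ above an arbitrary $x'\in X$, and let $t\to\infty$. This shows that $\nu$ is normal to $X$ at $\bar x$.

Lemma 2 now gives $R\subseteq R(\mathcal G_D)$. The first relation is maximal monotone and the second is monotone, so they are equal. Q.E.D.

**Strictness is needed.** One might expect strictness to be an artifact of the proof. It is not, because the directions in which $\langle\Delta F,\Delta x\rangle$ vanishes can wind densely.

**THEOREM 4.** *There is a monotone game on a box, with $F$ piecewise linear, such that $R_F$ is not the response of any finite zero-sum polymatrix game, with or without costs.*

PROOF. Fix an irrational $\alpha$. On the torus $\mathbb R^2/\mathbb Z^2$ consider the form $\gamma(v)=(v_2-\alpha v_1)^2$. It is invariant under negation, so it passes to the quotient of the torus by negation, which is a polyhedral sphere. Slit this sphere along a short segment of slope $\alpha$ that avoids the four branch points. The result is a polyhedral disk, which we identify piecewise linearly with a square $Q$.

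Thus $Q$ has a triangulation whose triangles carry compatible rank-one forms $\gamma$. Call a segment within a triangle *null* if $\gamma$ vanishes on its direction.

We claim that a continuous map on $Q$ that is constant on each null segment is constant. The boundary of $Q$ consists of null segments, so the map is constant there. It therefore descends to the sphere and lifts to the torus. There it is constant along lines of slope $\alpha$, and these are dense.

For small $\delta>0$ the forms $|v|^2-\delta\gamma(v)$ on $Q$ are positive definite. Zalgaller's theorem gives a piecewise linear $f:Q\to\mathbb R^m$ with
$$|\Delta q|^2-|\Delta f|^2=\delta\gamma(\Delta q)\tag{8}$$
on each triangle of a subdivision. Since $Q$ is convex, $f$ is 1-Lipschitz.

Let $X$ be the product of $Q$ and a box containing $f(Q)$. Two players choose $q$ and $y$, with payoffs $-\frac12|q|^2$ and $2\langle y,f(q)\rangle-\frac12|y|^2$. Then $F(q,y)=(q,\,y-2f(q))$, and
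$$\langle\Delta F,\Delta x\rangle=|\Delta q|^2-|\Delta f|^2+|\Delta y-\Delta f|^2\ge0.$$

Suppose that a finite game has response $R_F$. For each $q$, choose an equilibrium $z$ with visible part $x=(q,f(q))$ under bonus $F(x)$, and put $u(q)=Lz$. By (3), $|\Delta u|^2\le|\Delta q|^2-|\Delta f|^2$. So $u$ is continuous and constant on null segments, hence constant.

Now take a non-null segment inside a triangle of the subdivision. Two of its points have equilibrium pairs in the same polyhedron of Lemma 1. For them, $|\Delta u|^2=\delta\gamma(\Delta q)>0$, a contradiction. Q.E.D.

## 4. A transformation

A map $f$ is 1-Lipschitz exactly when the pairs $c=q-f(q)$, $x=q+f(q)$ are monotone, after padding with zeros to a common dimension. So the witness game also represents Lipschitz maps, by means of an equilibrium condition. In this section we transform that condition into a computation without feedback.

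A *network* is a composition of affine maps and activation layers. An activation layer applies $\max(t,0)$ (the ReLU) or $|t|$ to some of the coordinates. The network is *normalized* if every affine map has spectral norm at most one. A normalized network is plainly 1-Lipschitz.

**THEOREM 5.** (i) *Every 1-Lipschitz map $f$ from a compact set $Q\subseteq\mathbb R^d$ to $\mathbb R^m$ is a uniform limit of normalized ReLU networks of width $2d+2m+1$.*

(ii) *Every piecewise linear map on a polytope with Lipschitz constant less than one is computed exactly by a normalized network with absolute-value activations. This can fail when the constant equals one.*

These conventions cover the usual architectures. On a compact domain, a coordinate passes unchanged through a ReLU if a large constant is added before it and subtracted after it. A ReLU can be replaced by the normalized steps $t\mapsto(t,t)/\sqrt2\mapsto(t,|t|)/\sqrt2\mapsto(t+|t|)/2$. Finally, sorting the pair $(t,-t)/\sqrt2$ produces $(|t|,-|t|)/\sqrt2$, while sorting $(t,t)/\sqrt2$ changes nothing. So the theorem also holds for the pairwise sorting networks of [1], with the width changed by a constant factor.

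In both parts we split the input into many small copies. One small copy of the witness's equilibrium data serves them in turn, and is restored after each use. This way of removing feedback is taken from the catalysts of Belovs, Jeffery, and Yolcu [2], who use it for linear maps in quantum algorithms.

We first show how a network computes a best response, in the form of a projection.

**LEMMA 4.** *The nearest-point projection onto a compact convex set $C$ is a limit, uniformly on bounded sets, of compositions of projections onto half-spaces.*

PROOF. Let $C_t$ be the set of points within distance $t$ of $C$. Fix $r>\tau>0$, and a number $\delta\le\tau/2$ such that $(r-\tau)/\delta$ is a positive integer.

For $t\ge\tau$, define a map $\Psi_t$ by processing the points of a finite $\delta$-net of $C_{t+2\delta}$ in turn. If the current image of a net point is outside $C_t$, append the projection onto the half-space that supports $C_t$ at its nearest point. Then $\Psi_t$ is 1-Lipschitz, fixes $C_t$, and maps $C_{t+2\delta}$ into $C_{t+\delta}$.

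Let $y_0\in C_r\setminus C$ have nearest point $z\in C$. Let $e$ be the unit vector from $z$ toward $y_0$, and let $J_s$ be the segment from $z$ to $z+se$. We claim that $\Psi_t$ maps $J_{t+2\delta}$ to within distance $8\sqrt{\delta^3/\tau}$ of $J_{t+\delta}$.

Points of $J_t$ are fixed. So let $y=z+(t+s)e$ with $0<s\le2\delta$, and put $a=y-\Psi_t(y)$. If $a\ne0$, the point $w=z+ta/|a|$ is fixed by $\Psi_t$, so $|y-a-w|\le|y-w|$. Expanding gives
$$|a|^2+2t\big(|a|-\langle a,e\rangle\big)\le2s\langle a,e\rangle\le2s|a|,$$
which also holds if $a=0$. Hence $|a|\le2s$, and the component of $a$ orthogonal to $e$ has squared length at most $2s|a|^2/t\le64\delta^3/\tau$. The component of $\Psi_t(y)-z$ along $e$ is at least $t-s\ge0$. It is at most $t+\delta$, because $\Psi_t(y)\in C_{t+\delta}$ and $e$ is normal to $C$ at $z$. This proves the claim.

Apply $\Psi_{r-\delta},\Psi_{r-2\delta},\dots,\Psi_\tau$ in this order. Points of $C$ stay fixed, and $y_0$ ends within $\tau+\delta+8r\sqrt{\delta/\tau}$ of $z$. Choose $\tau$ small and then $\delta$ small. Q.E.D.

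PROOF OF THEOREM 5(i). Put
$$z(q)=\big(q,\ f(q),\ \tfrac12(|q|^2-|f(q)|^2)\big),\qquad\nu(q)=(q,\,-f(q),\,-1).$$
Let $C$ be the convex hull of $z(Q)$. Up to a linear change of coordinates, $C$ is the witness's strategy set. Her best-response inequality reads
$$\langle\nu(q),z(q')-z(q)\rangle=-\tfrac12\big(|\Delta q|^2-|\Delta f|^2\big)\le0.$$
So projection onto $C$ sends $z(q)+\eta\nu(q)$ to $z(q)$ for every $\eta>0$.

Fix $\eta\in(0,1)$ and a positive integer $K$. Put $\alpha=\sqrt{2\eta+\eta^2}$, $\beta=\sqrt{2\eta-\eta^2}$, and $t=1/(\alpha\sqrt K)$. For $0\le j\le K$, consider the state
$$S_j(q)=t\big(\sqrt{K-j}\,\alpha q,\ \sqrt j\,\beta f(q),\ z(q)\big)\in\mathbb R^{2d+2m+1}.$$

We have $1+\alpha^2=(1+\eta)^2$ and $\beta^2+(1-\eta)^2=1$. Hence a rigid motion, independent of $q$, takes $S_j(q)$ to
$$t\big(\sqrt{K-j-1}\,\alpha q,\ \sqrt{j+1}\,\beta f(q),\ z(q)+\eta\nu(q)\big).$$
It rotates the two blocks that hold multiples of $q$, rotates the two that hold multiples of $f(q)$, and translates the last coordinate. Projecting the last $d+m+1$ coordinates onto $tC$ then gives $S_{j+1}(q)$. After $K$ rounds, the second block holds $(\beta/\alpha)f(q)$.

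Start instead from $(q,0,0)$, which differs from $S_0(q)$ by $t|z(q)|$. All steps are 1-Lipschitz, so the output differs from $f(q)$ by at most $t|z(q)|+(1-\beta/\alpha)|f(q)|$. This is uniformly small if $\eta$ is small and then $K$ is large.

Finally, approximate the $K$ projections by Lemma 4. A projection onto a half-space is one ReLU between two rigid motions. Q.E.D.

PROOF OF THEOREM 5(ii). Choose $\theta\in(0,1)$ such that $f/\theta$ still has Lipschitz constant less than one. Apply Zalgaller's theorem to the positive definite forms $|\Delta q|^2-|\Delta f|^2/\theta^2$ on the pieces of $f$. We obtain a map $\varphi=(f/\theta,u)$ that is affine and isometric on each simplex of a triangulation of the polytope. By convexity it is 1-Lipschitz.

Let $q_k$ be the vertices of the triangulation, and put
$$M_{kl}=|q_k-q_l|^2-|\varphi(q_k)-\varphi(q_l)|^2.$$
These numbers are nonnegative, and vanish for vertices of a common simplex. Let $\lambda(q)$ be the barycentric coordinates of $q$, and let $s(q)=M\lambda(q)$. As in (5), these are the witness's mixed strategy and twice her regrets. They satisfy $\lambda,s\ge0$ and $\lambda_ks_k=0$. Therefore
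$$v=(\lambda+s)/\sqrt8\quad\text{is the coordinatewise absolute value of}\quad w=(\lambda-s)/\sqrt8.$$

The entries of $\Delta\lambda$ add up to zero, so expanding $M$ gives $\langle\Delta\lambda,\Delta s\rangle=-2(|\Delta q|^2-|\Delta\varphi|^2)$. Equivalently,
$$|\Delta q|^2+|\Delta v|^2=|\Delta\varphi|^2+|\Delta w|^2.$$
Thus $(q,v(q))\mapsto(\varphi(q),w(q))$ preserves distances. It extends to an affine isometry on the affine hull of its domain, and then, by orthogonal projection, to an affine map of norm at most one. Discarding $u$ and taking the absolute value of $w$, we obtain a normalized network $\Phi$ with
$$\Phi(q,v(q))=(f(q)/\theta,\ v(q)).\tag{9}$$

It remains to supply $v(q)$ once. Each coordinate of $v$ is piecewise linear on a polytope, hence a maximum of minima of affine functions (Ovchinnikov [18]). So some absolute-value network computes $v$. By homogeneity of the activation, $v=\Lambda N$ for a normalized network $N$ and some $\Lambda>0$. Also, if $N$ is any normalized network, then so is $N_t(y)=tN(y/t)$ for $t>0$, since only the offsets change.

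Choose $K$ with $\theta^2(1+\Lambda^2/K)\le1$, and put $t=\theta/\sqrt K$. Perform the following steps, each of which is normalized.

1. Map $q$ to $K$ copies of $tq$ and one copy of $\Lambda tq$.
2. Apply $N_{\Lambda t}$ to the last block, obtaining $tv(q)$.
3. Apply $\Phi_t$ to each of the first $K$ blocks in turn, together with the last block. By (9), each becomes $f(q)/\sqrt K$, and the last block is restored.
4. Add the first $K$ blocks and divide by $\sqrt K$.

The result is exactly $f(q)$.

For the last assertion, suppose that a normalized absolute-value network computes the map $f$ in (8). Complete each affine map $y\mapsto Ay+b$ to an isometric embedding by appending $(I-A^TA)^{1/2}y$, and carry the appended coordinates to the end. Together they form a piecewise linear map $u$ such that $(f,u)$ is isometric on each of finitely many polygons covering $Q$. After refining these polygons, $|\Delta u|^2=\delta\gamma(\Delta q)$ on each. So $u$ is constant on null segments but not constant, which the proof of Theorem 4 rules out. Q.E.D.

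## 5. Discussion

Zero-sum polymatrix games appear to be a small family among monotone games. We have seen that, with two hidden players, they represent all of them, and that the limits of the finite ones exhaust the closed safe components. A further generalization of minmax must therefore produce no new responses beyond these limits, or give up existence or convexity of equilibria when combined with some zero-sum polymatrix game.

These are results about what can be represented, and they give no faster algorithm. Our finite games may have exponentially many hidden strategies in the dimension $d$, and our networks may be very deep. Which monotone games have small representations is a natural open problem. Another is to decide, for a piecewise linear game that is monotone but not strictly so, whether an exact finite representation with costs exists. Theorem 4 shows that the answer can depend on the long-run behavior of the directions in which strictness fails.

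## References

[1] Anil C, Lucas J, Grosse R (2019) Sorting out Lipschitz function approximation. *Proc. 36th Internat. Conf. Machine Learning*, 291–301.

[2] Belovs A, Jeffery S, Yolcu D (2024) Taming quantum time complexity. *Quantum* 8:1444.

[3] Borwein J, Wiersma H (2007) Asplund decomposition of monotone operators. *SIAM J. Optim.* 18(3):946–960.

[4] Bregman LM, Fokin IN (1998) On separable non-cooperative zero-sum games. *Optim.* 44(1):69–84.

[5] Brehm U (1981) Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$. *J. Geom.* 16:187–193.

[6] Cai Y, Candogan O, Daskalakis C, Papadimitriou C (2016) Zero-sum polymatrix games: A generalization of minmax. *Math. Oper. Res.* 41(2):648–655.

[7] Colgate JE, Hogan N (1988) Robust control of dynamically interacting systems. *Internat. J. Control* 48(1):65–88.

[8] Darlington S (1939) Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. *J. Math. and Phys.* 18:257–353.

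[9] Debrunner H, Flor P (1964) Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* 15:445–447.

[10] Fitzpatrick S (1988) Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20:59–65.

[11] Ghoussoub N (2008) A variational theory for monotone vector fields. *J. Fixed Point Theory Appl.* 4:107–135.

[12] Hempel AB, Goulart PJ, Lygeros J (2015) Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control* 60(4):1064–1069.

[13] Ickstadt C, Theobald T, Tsigaridas E, Varvitsiotis A (2023) Semidefinite network games: Multiplayer minimax and complementarity problems. arXiv:2310.20333.

[14] Krauss E (1985) A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Anal.* 9(12):1381–1399.

[15] Minemyer B (2015) Isometric embeddings of polyhedra into Euclidean space. *J. Topol. Anal.* 7(4):677–692.

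[16] Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29:341–346.

[17] Murari D, Furuya T, Schönlieb C-B (2025) Approximation theory for 1-Lipschitz ResNets. Preprint.

[18] Ovchinnikov S (2002) Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43(1):297–302.

[19] Rosen JB (1965) Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33(3):520–534.

[20] Zalgaller VA (1958) Isometric imbedding of polyhedra (in Russian). *Dokl. Akad. Nauk SSSR* 123:599–601.
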